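# Stable and Gaussian limits for a multivariate Kaplan–Meier copula estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multivariate Kaplan–Meier estimator that solves the empirical hazard equation on the fully uncensored observations, and the copula estimator built on it. Its weak convergence was left open by Gribkova and Lopez. Suppose that the survival function of the censoring stays bounded away from zero and approaches its terminal value linearly on the quantile scale. Suppose also that the copula density of the $d\ge2$ lifetimes is bounded near the upper faces of the cube, and is positive and Hölder at the upper corner. Then the exact rate is $\{n(\log n)^{(d-1)/2}\}^{1-2^{-1/d}}$, and the limit in $l^\infty([0,1]^d)$ is a stable process of index $2^{1/d}$. For a class of upper tail dependent copulas, under the same censoring, the rate is $n^{1/2}$ and the limit is Gaussian. In dimension two, the first case contains the independence, Frank and Clayton copulas, and the second contains the Gumbel, Joe and gamma frailty models. We also prove two impossibility results for all bivariate estimators that use the censoring indicators only through their product.

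**Key words:** Copula function, multivariate censoring, Kaplan–Meier estimator, stable law, tail dependence, chain records.

**Short title:** Stable limits under multivariate censoring.

# 1 Introduction

The dependence between continuous lifetimes $T_1,\dots,T_d$ can be separated from their marginal survival functions $S_1,\dots,S_d$. By Sklar's theorem, there is a unique copula $F$, the survival copula, such that

$$\mathbb P(T_1>t_1,\dots,T_d>t_d)=F(S_1(t_1),\dots,S_d(t_d)).$$

Gribkova and Lopez (2013) estimate copulas under censoring by putting nonnegative, rank-invariant weights on the fully uncensored observations. Their weak convergence theorems assume a Gaussian limit at rate $n^{1/2}$ for the weighted distribution function. They verify this in three models, each of which restricts the joint law of the censoring variables.

For unrestricted independent censoring they point to the estimator of Lopez (2012), and note that no weak convergence result is available for it. This estimator solves the empirical version of the equation that links a survival function to its multivariate hazard measure. The same equation was used by Sen and Stute (2007), who treat it as an eigenvector problem and derive an influence function. The solution is a true distribution and needs no bandwidth. It reduces to the empirical distribution without censoring, and to a Kaplan–Meier estimator when $d=1$.

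We determine the limit law of this estimator in two regimes. In both, the censoring survival function is bounded below, and approaches its terminal value with some power $\beta$ on the quantile scale. The ordinary case is $\beta=1$.

- For copulas with a regular positive density at the upper corner (Assumption 2), put $\alpha=(1+\beta)^{1/d}$. If $\alpha<2$, the limit is $\alpha$-stable and the rate is $n^{1-1/\alpha}$, up to an explicit logarithmic factor. If $\alpha>2$, the limit is Gaussian at rate $n^{1/2}$.
- For a class of upper tail dependent copulas (Assumption 3) and $\beta\ge1$, the limit is Gaussian at rate $n^{1/2}$.

For instance, take two independent uniform lifetimes on $[0,1]$, censored by independent uniform variables on $[0,2]$. The copula estimator then has an error of order $n^{-0.29\ldots}$, up to a logarithm, even at interior points. In dimension one, the same censoring gives a Gaussian limit on the whole line (Gill (1983)).

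The mechanism is as follows. The weight of an uncensored observation is the probability that a random increasing path through the sample avoids all censored points. When $d\ge2$, a few censored points near the corner can be visited with probability much larger than $n^{-1/2}$. Each of them moves the estimator along the direction of another distribution that has the same hazard measure.

The closest earlier limit theorem that we know is that of Prentice, Moodie and Wu (2004). They invert the hazard measure of truncated lifetimes, which removes the corner and gives a Gaussian limit. Other estimators have Gaussian limits on rectangles where the risk set stays large; see Dabrowska (1989), Gill, van der Laan and Wellner (1995), van der Laan (1996), and Ertefaie, Li and van der Laan (2026). That a multivariate hazard rate need not determine the distribution goes back to Puri and Rubin (1974); see Sen and Stute (2014) for the Clayton family. Our proofs use the Peano series and the Duhamel identity, as in Gill et al. (1995), and the chain records of Gnedin (2007). Lemma 3.3 is in the spirit of Ney and Spitzer (1966).

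Lopez (2012) reports uniform $n^{1/2}$-consistency. We have not compared the hypotheses of that result, or its convention for the mass at infinity, with ours. Section 3 concerns the estimator as defined in (2.1) below, while section 4 does not depend on any such convention.

Section 2 gives the model and examples. Section 3 contains the limit theorems, and section 4 the impossibility results. The longer proofs are in the Appendix.

# 2 Model description and examples

## 2.1 General setup

Inequalities between vectors are componentwise. Let $T$ and $C$ be independent random vectors in $\mathbb R^d$, $d\ge2$, and let the $S_j$ be continuous. We use i.i.d. copies $(Y_i,\delta_i)_{1\le i\le n}$ of $Y=T\wedge C$ and $\delta=\mathbb 1_{T\le C}$. Thus $\delta$ is the product of the $d$ censoring indicators.

The law of $T$ satisfies

$$\mathbb P(T\in dy)=\mathbb P(T\ge y)\,\frac{\mathbb P(Y\in dy,\ \delta=1)}{\mathbb P(Y\ge y)}.$$

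After adding an uncensored point of weight $\kappa$ at infinity, the empirical version of this equation is

$$w_i=\delta_i\,\frac{\kappa+\sum_k w_k\mathbb 1_{Y_k\ge Y_i}}{\kappa+\sum_k\mathbb 1_{Y_k\ge Y_i}}.\tag{2.1}$$

The term $k=i$ can be removed from both sums, so (2.1) defines $w_i\in[0,1]$ recursively. The estimator gives mass $w_i/\sum_kw_k$ to $Y_i$. The natural choice is $\kappa=1$. We allow any deterministic $\kappa=n^{o(1)}$ that is bounded away from zero.

The weights depend only on the ranks and the $\delta_i$, so we work on the quantile scale. Put $U_j=S_j(T_j)$, $V_j=S_j(C_j)$ and $X=U\vee V$. Large lifetimes now correspond to the origin. The distribution function of $U$ is $F$, and that of $V$ is denoted by $G$. Define

$$\mathbb F_n(t)=\frac{\sum_iw_i\mathbb 1_{X_i\le t}}{\sum_iw_i},\qquad \mathfrak C_n(u)=\mathbb F_n\big(\mathbb F_{1n}^{-1}(u_1),\dots,\mathbb F_{dn}^{-1}(u_d)\big),$$

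where the $\mathbb F_{jn}$ are the margins of $\mathbb F_n$. The estimated survival function is $\mathbb F_n(S_1,\dots,S_d)$. The rank statistic $\mathfrak C_n$ is the discrete estimator of Gribkova and Lopez (2013), written for the survival copula.

Write $m(u)=\min_ju_j$, $M(u)=\max_ju_j$, $\Pi(u)=\prod_ju_j$ and $\mathbf 1=(1,\dots,1)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the model and on fixed parameters. A measure and its distribution function have the same name.

**Assumption 1** *$G$ is continuous on $[0,1]^d$, $G_0:=G(0)>0$, and $G(u)-G_0\lesssim M(u)^\beta$ for a given $\beta>0$.*

In the next two assumptions, $B=\{m>u_0\}$ for some $u_0\in(0,1)$, and $\eta\in(0,1)$. No density is required on $B$.

**Assumption 2 (regular corner)** *Outside $B$, $F$ has a bounded density $f$, and $f(u)=f_0+O(M(u)^\eta)$ with $f_0>0$.*

**Assumption 3 (tail dependence)** *For some $c>0$, $F(x\mathbf 1)\ge cx$ on $[0,1]$. Outside $B$, $F$ has a density $f\lesssim (m/\Pi)(m/M)^\eta$.*

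Under Assumption 2 we have $F\asymp\Pi$. Under Assumption 3 we have $cm\le F\le m$.

## 2.2 Examples

**Example 1: censoring.** Suppose that each $T_j$ has a positive continuous density on its support $[0,\tau_j]$. Suppose that $C$ has positive continuous components, and that its survival function is positive and differentiable at $\tau$, with nonzero gradient. Then Assumption 1 holds with $\beta=1$, and so does the expansion

$$G(u)=G_0+\sum_jg_ju_j^\beta+o(M(u)^\beta),\qquad g_j\ge0,\quad\sum_jg_j>0.\tag{2.2}$$

The components of $C$ may be dependent, and it is enough that one lifetime is censored.

Every $\beta>0$ arises with standard exponential lifetimes. Let the $C_j$ be independent, infinite with probability $p\in(0,1)$, and otherwise exponential with rate $\beta$. Then $G(u)=\prod_j\{p+(1-p)u_j^\beta\}$.

**Example 2: regular corner.** Independence satisfies Assumption 2 in every dimension. For $d=2$, let $T$ have a strict Archimedean copula with a generator $\phi$ that is smooth on $(0,1]$. Its density is $\phi''(z)|\phi'(v_1)\phi'(v_2)|/|\phi'(z)|^3$, where $z\le v_1\wedge v_2$ is the value of the copula. Hence Assumption 2 holds if $\phi'(1)<0$, $\phi''(1)>0$ and $\phi''/\phi'^2$ is bounded. This covers the Frank, Clayton ($\theta>0$) and Nelsen 4.2.20 families.

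**Example 3: tail dependence.** The gamma frailty model $F(u)=(\sum_ju_j^{-\theta}-d+1)^{-1/\theta}$, $\theta>0$, has $F(x\mathbf 1)\ge d^{-1/\theta}x$ and $f\lesssim(m/\Pi)(m/M)^\theta$.

If $T$ has a bivariate Joe or Gumbel copula with $\theta>1$, the upper tail dependence coefficient is $2-2^{1/\theta}>0$. The density $f(u,v)$ is, respectively,

$$(uv)^{\theta-1}A^{1/\theta-2}(\theta-1+A)\quad\text{or}\quad e^{a+b-N}(ab)^{\theta-1}N^{1-2\theta}(\theta-1+N),$$

where $A=u^\theta+v^\theta-u^\theta v^\theta$, $a=-\log(1-u)$, $b=-\log(1-v)$ and $N=(a^\theta+b^\theta)^{1/\theta}$. Both are $\lesssim m^{\theta-1}M^{-\theta}$ on $\{m\le1/2\}$. So these three models satisfy Assumption 3.

Examples 2 and 3 contain all five families in Table 1 of Gribkova and Lopez (2013).

# 3 Weak convergence of the estimators

Section 3.1 reduces $\mathbb F_n$ to an i.i.d. sum and a remainder. The two regimes are treated in sections 3.2 and 3.3, and the copula process in section 3.4. Throughout, Assumption 1 holds together with Assumption 2 or 3.

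## 3.1 An exact representation

Let $H=FG$ be the law of $X$. Let $H^u$ and $H^c$ be its parts on $\{\delta=1\}$ and $\{\delta=0\}$, so that $dH^u=G\,dF$. A subscript $n$ denotes empirical versions, and $H_n(z-)$ is the mass of $\{x<z\}$. The hazard measure and its estimator are

$$d\Lambda=\frac{dF}{F}=\frac{dH^u}{H},\qquad d\Lambda_n=\frac{dH^u_n}{\tilde H_n},\qquad \tilde H_n(z)=H_n(z-)+\frac\kappa n .$$

Put $\mathcal L\phi(t)=\int_{z\le t}\phi\,d\Lambda$. For $s\in(0,1]^d$, define

$$R(s,\cdot)=\sum_{k\ge0}\mathcal L^k\mathbb 1_{s\le\,\cdot},\qquad \bar R(s)=R(s,\mathbf 1),\qquad\psi_t(s)=R(s,t)-F(t)\bar R(s).$$

The measure $\Lambda$ charges no coordinate hyperplane. So for $k\ge1$ the $k$-th term is $\Lambda^{\otimes k}\{s<z_1<\dots<z_k\le t\}$, which is at most $\Lambda([s,\mathbf 1])^k/k!$. Thus $R(s,\cdot)$ is the distribution function of a finite positive measure, and

$$R(s,t)=\mathbb 1_{s\le t}+\int_{z>s}R(z,t)\,d\Lambda(z).\tag{3.1}$$

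We follow the mass that censoring removes. Let $Q_n$ give mass $(1-w_i)/n$ to $X_i$, and let $Q=H-G_0F$. These are positive measures, and

$$dQ_n=dH_n^c+Q_n(z-)\,d\Lambda_n,\qquad dQ=dH^c+Q\,d\Lambda.\tag{3.2}$$

The first identity restates (2.1). Finally, put $\omega=FM^\beta$, so that $Q(u)\lesssim\omega(u)$.

**Lemma 3.1** *For every $\varepsilon>0$:*

1. *$\mathbb E F(X)^{\varepsilon-1}<\infty$ and $\int\omega^{\varepsilon-1}dQ<\infty$;*
2. *$Q(t)=\int R(s,t)\,dH^c(s)$;*
3. *$\mathbb E\int\phi\,dQ_n\le\int\phi\,dQ$ for every measurable $\phi\ge0$;*
4. *$F(s)^{1/2+\varepsilon}|(\Lambda_n-\Lambda)(J)|=O_P(n^{-1/2})$, uniformly over $s\in(0,1]^d$ and boxes $J\subset[s,\mathbf 1]$.*

The proof is in section 5.1.

**Proposition 3.2** *Let $\Delta_n(t)=\int R(z,t)Q_n(z-)\,d(\Lambda_n-\Lambda)(z)$. Then*

$$Q_n(t)=\int R(s,t)\,dH^c_n(s)+\Delta_n(t),\tag{3.3}$$

$$\{1-Q_n(\mathbf 1)\}(\mathbb F_n-F)(t)=(H_n-H)(t)-\int\psi_t\,d(H_n^c-H^c)-\Delta_n(t)+F(t)\Delta_n(\mathbf 1).\tag{3.4}$$

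*Moreover $\Delta_n(t)=\int D_n(s,t)\,dQ_n(s)$, where, for every $\varepsilon>0$ and uniformly in $(s,t)$,*

$$|D_n(s,t)|\le O_P(n^{-1/2})\,\bar R(s)F(s)^{-1/2-\varepsilon}.\tag{3.5}$$

**Proof.** Evaluate $\int R(s,t)\,dQ_n(s)$ once by (3.1) and once by (3.2). Equating the results gives (3.3).

The left side of (3.4) equals $H_n(t)-Q_n(t)-F(t)\{1-Q_n(\mathbf 1)\}$. This expression vanishes when $(H_n,Q_n)$ is replaced by $(H,Q)$. So (3.4) follows from (3.3) and Lemma 3.1(2).

By Fubini's theorem we may take $D_n(s,t)=\int_{z>s}R(z,t)\,d(\Lambda_n-\Lambda)(z)$. By (3.1),

$$D_n(s,t)=(\Lambda_n-\Lambda)\big((s,t]\big)+\int_{y>s}(\Lambda_n-\Lambda)\big((s,y)\big)R(y,t)\,d\Lambda(y).\tag{3.6}$$

Lemma 3.1(4) and (3.1) now give (3.5). ■

Whenever $\|\Delta_n\|_\infty=o_P(1)$, (3.3) and the law of large numbers give $Q_n(t)\to Q(t)$ in probability. In particular, $1-Q_n(\mathbf 1)\to G_0$.

## 3.2 The stable limit

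For $s\in(0,1]^d$, write $x=x(s)=(\log 1/s_l)_{l\le d}$ and $\rho(x)=(x_1\cdots x_d)^{1/d}$. Put $s^a=\prod_ls_l^{a_l}$ and

$$I(\rho)=\sum_{k\ge0}\Big(\frac{\rho^k}{k!}\Big)^d\sim d^{-1/2}(2\pi\rho)^{-(d-1)/2}e^{d\rho}\qquad(\rho\to\infty).\tag{3.7}$$

The equivalence follows from the local limit theorem for the Poisson law.

**Lemma 3.3** *Under Assumption 2, let $a\in(0,\infty)^d$ satisfy $\prod_la_l=1$.*

1. *For some constant $L$, $\bar R(s)\lesssim I(\rho(x+L\mathbf 1))\lesssim s^{-a}$.*
2. *There is a continuous function $K_a$ on $[0,1]^d$ such that $R(s,\cdot)/I(\rho(x))\to K_a$ uniformly, whenever $\rho(x)\to\infty$ and $\rho(x)/x_l\to a_l$ for all $l$.*
3. *$K_a=\mathcal LK_a$, and $K_a(t)\sim t^a$ as $M(t)\to0$.*

Thus $K_a/K_a(\mathbf 1)$ is a distribution function with the same hazard measure as $F$. Section 5.2 gives a formula for it. Under independence, $K_a(t)=t^a$.

Let $\alpha=(1+\beta)^{1/d}$. Let $a^{(j)}$ have $j$-th coordinate $(1+\beta)/\alpha$ and all other coordinates $1/\alpha$, and write $K_j=K_{a^{(j)}}$. The following is the main result.

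**Theorem 3.4** *Suppose that Assumptions 1 and 2 and (2.2) hold with $0<\beta<2^d-1$. Put $c_j=f_0g_j\beta/(1+\beta)$ and*

$$r_n=d^{(1+1/\alpha)/2}\alpha^{-(d-1)/2}\Big\{n\Big(\frac{2\pi\log n}{d}\Big)^{(d-1)/2}\Big\}^{1-1/\alpha}.$$

*Then, in $l^\infty([0,1]^d)$,*

$$r_n(\mathbb F_n-F)\rightsquigarrow\mathbb Z=-\frac1{G_0}\sum_{j=1}^dc_j^{1/\alpha}\,\zeta_j\,\{K_j-K_j(\mathbf 1)F\}.$$

*Here the $\zeta_j$ are independent $\alpha$-stable variables with*

$$\log\mathbb Ee^{i\theta\zeta_j}=\int_0^\infty(e^{i\theta z}-1-i\theta z)\,\alpha z^{-\alpha-1}dz.$$

*For all small $y>0$, $\mathbb Z(y\mathbf 1)$ is nondegenerate.*

The proof is in section 5.3.

## 3.3 The Gaussian limit

Under tail dependence, paths started from different points merge quickly. This produces a cancellation between the two terms of $\psi_t$. Put $\Psi=\sup_t|\psi_t|$, so that $\Psi\le\bar R$.

**Lemma 3.5** *Under Assumption 3, $\bar R\lesssim m^{-\varepsilon}M^{-1}$ for every $\varepsilon>0$, and $\Psi\lesssim m^{\gamma-1}$ for some $\gamma\in(0,1)$.*

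**Theorem 3.6** *Suppose that Assumption 1 holds, together with either Assumption 3 and $\beta\ge1$, or Assumption 2 and $\beta>2^d-1$. Then $n^{1/2}(\mathbb F_n-F)$ converges weakly in $l^\infty([0,1]^d)$ to a centered Gaussian process $\mathbb Z$ with continuous paths. Its covariance is $\mathbb E[\varphi_t\varphi_{t'}]$, where*

$$\varphi_t=\frac{\delta\,\psi_t(X)}{G(X)}-\int_{z>X}\frac{\psi_t(z)}{G(z)}\,d\Lambda(z).$$

The proofs are in sections 5.4 and 5.5. By Theorem 3.4, the threshold $2^d-1$ cannot be lowered. We do not treat $\beta=2^d-1$ under Assumption 2, or $\beta<1$ under Assumption 3.

## 3.4 Weak convergence of the copula process

We add the smoothness condition of Segers (2012), which holds for the named families of Examples 2 and 3.

**Assumption 4** *For each $l$, $\partial_lF$ exists and is continuous on $\{0<u_l<1\}$.*

Let $u^{(l)}$ have $l$-th coordinate $u_l$ and all other coordinates equal to one.

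**Theorem 3.7** *Suppose that Assumption 4 holds, together with the conditions of Theorem 3.4 or of Theorem 3.6. Multiplied by $r_n$ in the first case and by $n^{1/2}$ in the second, $\mathfrak C_n-F$ converges weakly in $l^\infty([0,1]^d)$ to*

$$\mathbb Z_{\mathfrak C}(u)=\mathbb Z(u)-\sum_l\partial_lF(u)\,\mathbb Z(u^{(l)}).$$

*In the first case, $\mathbb Z_{\mathfrak C}(y\mathbf 1)$ is a nondegenerate $\alpha$-stable variable for all small $y>0$.*

**Proof.** Consider the map that composes a distribution function on $(0,1]^d$ with its marginal quantile functions. Under Assumption 4 it is Hadamard differentiable at $F$, with the displayed derivative, tangentially to the continuous functions that vanish at $\mathbf 1$ and on $\{m=0\}$ (Bücher and Volgushev (2013)). Both limits $\mathbb Z$ have such paths, so the delta method gives the convergence.

For the last claim, fix $j$ and let $u=y\mathbf 1$ with $y\to0$. Then $\partial_lF(u)\asymp y^{d-1}$. Also $K_j(u)\sim y^{(d+\beta)/\alpha}=o(y^d)$, by the inequality of arithmetic and geometric means. For $l\ne j$, lower the unit coordinates of $u^{(l)}$ to a small constant. Monotonicity and Lemma 3.3(3) then give $K_j(u^{(l)})\gtrsim y^{1/\alpha}$. The derivative therefore maps $K_j-K_j(\mathbf 1)F$ to a function whose value at $u$ is at most $O(y^d)-c'y^{d-1+1/\alpha}$, with $c'>0$. This is negative for small $y$. Since the $\zeta_j$ are independent and some $c_j$ is positive, the claim follows. ■

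**Examples 1 to 3 (continued).** For $d=2$ and $\beta=1$, the copula estimator has rate $(n\sqrt{\log n})^{1-1/\sqrt2}$ in Example 2 and rate $n^{1/2}$ in Example 3. In the uniform example of the introduction,

$$\mathbb Z_{\mathfrak C}(u,v)=-4\cdot8^{-1/\sqrt2}\Big\{\zeta_1(u^{\sqrt2}-u)(v^{1/\sqrt2}-v)+\zeta_2(u^{1/\sqrt2}-u)(v^{\sqrt2}-v)\Big\}.$$

In the stable case of Theorem 3.7, the Cramér–von Mises distance $n\int(\mathfrak C_n-F)^2du$ to the true copula tends to infinity in probability.

# 4 Estimators based on the product of the indicators

One may hope to recover the rate $n^{1/2}$ by changing the mass at infinity, or by smoothing. The next two results limit every such attempt. They concern $d=2$ and all estimators that are functions of $(Y_i,\delta_i)_{i\le n}$.

## 4.1 A minimax lower bound

Let $\mathcal P$ consist of the models in which $T$ has a density on $[0,1]^2$ with values in $[1/2,2]$, and $t\mapsto\mathbb P(C\ge t)$ is at least $1/5$ and $1$-Lipschitz in each variable on that square.

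**Proposition 4.1** *There is $c'>0$ such that, for large $n$, every estimator $\hat{\mathfrak C}$ based on $(Y_i,\delta_i)_{i\le n}$ satisfies*

$$\sup_{\mathcal P}\mathbb P\big(\|\hat{\mathfrak C}-F\|_\infty\ge c'n^{-1/3}(\log n)^{-4/3}\big)\ge1/4 .$$

**Proof.** Let $h=(n\log n)^{-1/3}$, $L=\log(1/h)$ and $\varepsilon=c_0h/L$, with $c_0$ small. For $(u,v)\in[0,1]^2$, put

$$x=-\log(u\vee h),\qquad y=-\log(v\vee h),\qquad\phi=(x-y)^2-x-y.$$

We define two models through the distribution functions of $\mathbf 1-T$ and $(\mathbf 1-C)_+$:

$$F^0=uv,\quad G^0=\tfrac14(1+u)(1+v),\qquad F^1=F^0(1+\varepsilon\phi),\quad G^1=G^0/(1+\varepsilon\phi).$$

We have $\phi=O(L^2)$, $\phi_x,\phi_y=O(L)$ and $\phi_{xy}=\phi_x+\phi_y=-2$. Hence $F^1$ has density $1+\varepsilon\phi$, plus a term $O(\varepsilon L)$ on the strips $\{u\wedge v<h<u\vee v\}$.

The function $1/(1+\varepsilon\phi)$ tends uniformly to one and equals one at $(1,1)$. Its first derivatives in $(u,v)$ are $O(c_0)$. Its mixed derivative is $2\varepsilon\{1+o(1)\}/(uv)$ on $(h,1]^2$ and zero elsewhere. So $G^1$ is a distribution function, and both models lie in $\mathcal P$.

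Since $F^1G^1=F^0G^0$, the two laws of $Y$ agree. Let $p_0$ and $p_1$ be the conditional probabilities of $\delta=1$ given $Y$. Then

$$p_0=\frac{(1+u)(1+v)}{(1+2u)(1+2v)},\qquad p_0(1-p_0)\gtrsim u\vee v.$$

The difference $p_1-p_0$ is $O(\varepsilon L)$ on the strips and zero elsewhere. The $\chi^2$ divergence for one observation is therefore

$$\lesssim\varepsilon^2L^2h\int_h^1\frac{du}u=c_0^2h^3L\lesssim \frac{c_0^2}n.$$

For small $c_0$, the two samples are within total variation distance $1/2$.

At $u=v=1/e$ we have $F^1(u,v)-F^1(u,1)F^1(1,v)=-2\varepsilon e^{-2}$. So the two survival copulas are at distance at least $2\varepsilon e^{-2}$. Le Cam's two-point argument concludes the proof. ■

## 4.2 Inconsistency when $G_0=0$

Moment conditions on the inverse censoring probabilities cannot replace the assumption $G_0>0$.

**Proposition 4.2** *Let $p<\infty$ and $\varepsilon>0$. There are two models of independent censoring with different copulas and the same law of $(Y,\delta)$. In both, $\mathbb P(\delta=0)<\varepsilon$ and $\mathbb E\,G(U)^{-p}<\infty$. No copula estimator based on $(Y_i,\delta_i)_{i\le n}$ is consistent in both.*

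**Proof.** We use the exponential mixtures of Puri and Rubin (1974). For $1<a<b$, give $T$ one of the survival functions

$$S^0=e^{-x-y},\qquad S^1=\tfrac12\big(e^{-ax-y/a}+e^{-x/a-ay}\big),\qquad x,y\ge0.$$

Only the first has independent components. Give $C$ the survival function $\Gamma^i=e^{-b(x+y)}/S^i$.

To see that $\Gamma^i$ is a survival function, let $h_j=-\partial_j\log S^i\in[1/a,a]$. The Cauchy–Schwarz inequality gives $h_1h_2\ge1$. Since $\partial_{xy}S^i=S^i$,

$$\partial_{xy}\Gamma^i/\Gamma^i=(b-h_1)(b-h_2)+h_1h_2-1>0.$$

Also $\Gamma^i(0)=1$, and $\Gamma^i$ vanishes at infinity.

In both models, the survival function of $Y$ and the subdensity of $Y$ on $\{\delta=1\}$ equal $e^{-b(x+y)}$. So the laws of $(Y,\delta)$ agree, and $\mathbb P(\delta=0)=1-b^{-2}$. The moment is finite if $p(b-1/a)<1/a$. It remains to take $b$ close to one. ■

# 5 Appendix

We write $\mathbb G_n$ for the empirical process of the $(X_i,\delta_i)$, and VW for van der Vaart and Wellner (1996).

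## 5.1 Proof of Lemma 3.1

We may assume $\varepsilon<1/2$.

**1.** We have $F(X)\ge F(U)$. Under Assumption 2, $F\asymp\Pi$ and $f$ is bounded outside $B$. Under Assumption 3, $F\asymp m$ and $\mathbb P(m(U)\le y)\le dy$. The first claim follows in both cases.

For the second, note that $\omega$ varies by a bounded factor on each cell $\prod_l(2^{-k_l-1},2^{-k_l}]$. Since $Q\lesssim\omega\le m$, the cell contributes $\lesssim2^{-\varepsilon\max_lk_l}$ to the integral. These bounds are summable.

**2.** Let $(Z_k)$ be the Markov chain that moves from $z$ according to the law of $U$ given $U\le z$. Then

$$\mathcal L^k\phi(t)=F(t)\,\mathbb E_t[\phi(Z_k)/F(Z_k)].\tag{5.1}$$

Since $F(z/2)\gtrsim F(z)$, each step at least halves all coordinates with a probability bounded below. So $Z_k\to0$ almost surely, and $\mathcal L^kQ(t)=F(t)\mathbb E_t[G(Z_k)-G_0]\to0$. Iterating $Q=H^c+\mathcal LQ$ gives the claim.

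**3.** Put $N(z)=\#\{i:X_i<z\}$, $q_n(z)=nQ_n(z-)/\{\kappa+N(z)\}$ and $q=Q/H$. We show by induction on $k$ that $\mathbb E[q_n(z)\mid N(z)=k]\le q(z)$ for all $z$. This is clear for $k=0$.

Given $N(z)=k$, the observations below $z$ are i.i.d. with the law conditioned on $X<z$. Consider one of them, located at $y$. If it is censored, then $1-w=1$. Otherwise $1-w=q_n(y)$. In that case $N(y)<k$, and given $N(y)$ the observations below $y$ are again i.i.d. with the conditioned law. The induction hypothesis and $q\,dH^u=Q\,d\Lambda$ give

$$\mathbb E[q_n(z)\mid N(z)=k]\le\frac k{\kappa+k}\,\frac{H^c(z)+\int_{y\le z}q\,dH^u}{H(z)}\le q(z).$$

Therefore

$$\mathbb E\int\phi\,dQ_n=\mathbb E[(1-w_1)\phi(X_1)]\le\int\phi\,(dH^c+q\,dH^u)=\int\phi\,dQ.$$

**4.** Consider the two classes

$$\{F(z)^{\varepsilon-1/2}\mathbb 1_{X<z}\}\quad\text{and}\quad\{F(s)^{1/2+\varepsilon}\delta\,\mathbb 1_{X\in J}/H(X):J\subset[s,\mathbf 1]\}.$$

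They are VC-subgraph classes with the square integrable envelope $G_0^{-1}F(X)^{\varepsilon-1/2}$, so they are Donsker. The second gives the required bound for $\int_JH^{-1}d(H_n^u-H^u)$. It remains to bound $\int_J(\tilde H_n^{-1}-H^{-1})\,dH^u_n$.

By part 1, $\min_iF(X_i)\ge n^{-1-\varepsilon}$ with probability tending to one. For large $n$ we then have $\kappa/n\le n^{-1/2}F(X_i)^{1/2-\varepsilon}$ for all $i$. With the first class, this gives

$$|\tilde H_n-H|\le O_P(n^{-1/2})F^{1/2-\varepsilon}$$

uniformly over the sample points. At each of them, either $\tilde H_n\ge H/2$, or this inequality forces $F^{1+2\varepsilon}\le O_P(1/n)\le O_P(1)\tilde H_n$. In both cases $1/\tilde H_n\le O_P(1)F^{-1-2\varepsilon}$. Hence

$$\int_{[s,\mathbf 1]}|\tilde H_n^{-1}-H^{-1}|\,dH_n^u\le O_P(n^{-1/2})F(s)^{-1/2-4\varepsilon}\int F^{\varepsilon-1}dH_n.$$

The last integral is $O_P(1)$, and $\varepsilon$ is arbitrary. ■

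## 5.2 Proof of Lemma 3.3

Let $\Lambda^\circ$ be the restriction of $\Lambda$ to the complement of $B$, and define $R^\circ$ from $\Lambda^\circ$. Splitting an increasing chain at its first point in $B$ gives

$$R(s,t)=R^\circ(s,t)+\int_BR^\circ(s,z)R(z,t)\,d\Lambda(z).\tag{5.2}$$

Here $\Lambda(B)<\infty$, and $\bar R$ is bounded on $B$.

In the coordinates $x$, $\Lambda^\circ$ has density $\lambda=\mathbb 1_{B^c}f\Pi/F$. By Assumption 2, there is a constant $L_0$ with

$$|\lambda(x)-1|\le L_0\sum_le^{-\eta x_l},\qquad\text{and so}\qquad\lambda(x)\le\prod_l(1+L_0e^{-\eta x_l}).\tag{5.3}$$

**1. Upper bound.** By (5.3), the $k$-th term of $R^\circ(s,t)$ is at most

$$\prod_l\frac{(x_l+L)^k}{k!}=\prod_l\frac{\{a_l(x_l+L)\}^k}{k!},\qquad L=L_0/\eta.\tag{5.4}$$

The sum over $k$ is $I(\rho(x+L\mathbf 1))\le\exp\sum_la_l(x_l+L)$. With (5.2), this proves part 1.

**2. Limit.** Fix $t\in(0,1]^d$ and put $y=x(t)$. For $x>y$,

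$$R^\circ(s,t)=\sum_k\Big(\frac{\rho^k}{k!}\Big)^d\prod_l\Big(1-\frac{y_l}{x_l}\Big)^kA_k,\qquad A_k=\mathbb E\prod_{i=1}^k\lambda(y+O_i).$$

Here $O_{1l}<\dots<O_{kl}$ are uniform order statistics on $[0,x_l-y_l]$, independent across $l$.

In the regime of part 2, $\rho(x+L\mathbf 1)=\rho+O(1)$. By (5.4) and Poisson tail bounds, the terms with $|k-\rho|>\rho^{3/4}$ contribute $o(I(\rho))$, both to this series and to $I(\rho)$. For the other terms, $k/x_l\to a_l$, so $\prod_l(1-y_l/x_l)^k\to t^a$. We claim that, uniformly over these $k$,

$$A_k\to A(y):=\mathbb E\prod_{i\ge1}\lambda(y+P_i),$$

where the sequences $(P_{il})_{i\ge1}$ are independent Poisson processes with rates $a_l$.

Indeed, for fixed $N$, $(O_1,\dots,O_N)$ converges to $(P_1,\dots,P_N)$ in total variation, by Scheffé's lemma. Next, for any $v>0$,

$$\mathbb E\sum_{i>N}e^{-\eta O_{il}}\le\mathbb E\big(\#\{i:O_{il}\le v\}-N\big)_++O(e^{-\eta v}).$$

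The count is binomial with mean $O(v)$. So, by (5.3), the product over $i>N$ tends to one in probability as $N\to\infty$, uniformly in $k$ and $x$. The same holds for the Poisson points. Finally, the products are uniformly integrable, because

$$\mathbb E\prod_{i,l}(1+L_0e^{-\eta O_{il}})^2\le\prod_l\{1+O(1/x_l)\}^k=O(1).$$

This proves the claim.

Thus $R^\circ(s,t)/I(\rho)\to K^\circ(t):=t^aA(x(t))$. By (5.4) and (3.7), the ratio is bounded uniformly in $t$. Dominated convergence in (5.2) gives the pointwise limit

$$K_a(t)=K^\circ(t)+\int_BK^\circ(z)R(z,t)\,d\Lambda(z).$$

**3. Properties of $K_a$.** Since $\prod_la_l=1$, $P_1$ has density $e^{-a\cdot x}$. Conditioning on $P_1$ gives $K^\circ(t)=\int_{z\le t}K^\circ d\Lambda^\circ$. Together with $\mathcal LR(z,\cdot)=R(z,\cdot)-\mathbb 1_{z\le\,\cdot}$, this yields $K_a=\mathcal LK_a$. So $K_a$, extended by zero to $\{m=0\}$, is continuous. The convergence is then uniform, by monotonicity in $t$.

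Outside $B$ we have $K_a=K^\circ$. By (5.3) and the exponential formula for Poisson processes,

$$|A(x(t))-1|\le\exp\Big\{L\,M(t)^\eta\sum_la_l\Big\}-1 .$$

Hence $K_a(t)\sim t^a$ as $M(t)\to0$. ■

## 5.3 Proof of Theorem 3.4

Here $1<\alpha<2$ and $\omega\asymp\Pi M^\beta$.

**1. The remainder.** Apply Lemma 3.3(1) with exponent $b^{d-1}$ on the largest coordinate of $s$ and $1/b$ on the others. For each $b\ge1$, this gives

$$\bar R\lesssim\omega^{-1/b}M^{-(b^d-1-\beta)/b}.\tag{5.5}$$

Choose $b\in(\alpha,2)$ with $(b^d-1-\beta)/b\le\beta/2$. Since $F^{-1/2}=\omega^{-1/2}M^{\beta/2}$, we get $\bar RF^{-1/2-\varepsilon}\lesssim\omega^{-1/b-1/2-\varepsilon}$.

By Lemma 3.1(1), with probability tending to one no censored point lies in $\{\omega<n^{-1-\varepsilon}\}$. As $\omega$ is increasing, all weights in this set then equal one, and $Q_n$ does not charge it. By (3.5) and Lemma 3.1(1) and (3),

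$$\|\Delta_n\|_\infty=O_P\Big(n^{-1/2}\int_{\omega\ge n^{-1-\varepsilon}}\omega^{-1/b-1/2-\varepsilon}dQ\Big)=O_P\big(n^{-1/2+(1+\varepsilon)(1/b-1/2+2\varepsilon)}\big).$$

For small $\varepsilon$ this is $o_P(1/r_n)$, because $b>\alpha$. Also $\|H_n-H\|_\infty=o_P(1/r_n)$.

Put $\xi(t)=(1-\delta)R(X,t)$ and $\bar\xi=\xi(\mathbf 1)$. By (3.4), the convergence will follow if we show that

$$\frac{r_n}n\sum_{i=1}^n(\xi_i-\mathbb E\xi)\rightsquigarrow\sum_jc_j^{1/\alpha}\zeta_jK_j.\tag{5.6}$$

**2. The law of the censored points.** Let $\mu$ be $H^c$ in the coordinates $x$. Let $E_1,\dots,E_d$ be independent standard exponential variables, and let $\nu_j$ be the law of $(E_1,\dots,E_j/(1+\beta),\dots,E_d)$. By (2.2),

$$H^c(u)=\int_{s\le u}\{G(u)-G(s)\}\,dF(s)=\Pi(u)\Big\{\sum_jc_ju_j^\beta+o(M(u)^\beta)\Big\}.$$

By inclusion–exclusion, for cubes $J$ of a fixed side $h$ on which $\min_lx_l\to\infty$,

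$$\mu(J)=\sum_j\{c_j+o(1)\}\,\nu_j(J)\quad\text{uniformly}.\tag{5.7}$$

Laplace's method, with Hessian determinant $d$ at $v=(1,\dots,1)$, gives

$$\mathbb P(E_1\cdots E_d>y^d)=y^{d-1}\int_{(0,\infty)^{d-1}}e^{-y(\sum v_l+1/\prod v_l)}dv\sim d^{-1/2}(2\pi y)^{(d-1)/2}e^{-dy}.$$

Under $\nu_j$ we have $\alpha\rho=(E_1\cdots E_d)^{1/d}$. Define $\rho_n$ by $\nu_j(\rho>\rho_n)=1/n$, and put $b_n=I(\rho_n)$. The last display and (3.7) give $d\alpha\rho_n\sim\log n$ and $n/b_n\sim r_n$. They also give, for fixed $v\in\mathbb R$,

$$n\nu_j(\rho>\rho_n+v)\to e^{-d\alpha v},\qquad I(\rho_n+v)/b_n\to e^{dv}.\tag{5.8}$$

**3. The tail of $\xi$.** Fix $z>0$ and $v\in\mathbb R$. By Lemma 3.3(1), for large $n$ the sets $\{\bar R>zb_n\}$ and $\{\rho>\rho_n+v\}$ lie in

$$\mathcal E_n=\{x:\rho(x+\rho_n^{1/2}\mathbf 1)\ge\rho_n-\rho_n^{1/2}\}.$$

Let $\ell_j(x)=\beta x_j+\sum_lx_l$ and $\ell=\min_j\ell_j$, so that $\omega\asymp e^{-\ell}$. On $\{\rho\ge1\}$, the minimum of $\ell_j$ is $d\alpha$. It is attained only at the point $p^{(j)}=(1/a_l^{(j)})_l$.

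By compactness, for each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. For large $n$, we have $\ell\ge(1+\varepsilon')\log n$ at all points of $\mathcal E_n$ farther than $\varepsilon\rho_n$ from every $\rho_np^{(j)}$. The measures $\mu$ and $\nu_j$ integrate $e^{\theta\ell}$ for every $\theta<1$; for $\mu$ this is Lemma 3.1(1). So these points have measure $o(1/n)$.

Let $\varepsilon$ decrease slowly with $n$. We obtain sets $\mathcal N_{nj}$, each a union of unit grid cubes within distance $o(\rho_n)$ of $\rho_np^{(j)}$, such that $\mathcal E_n\setminus\bigcup_j\mathcal N_{nj}$ has measure $o(1/n)$ under $\mu$ and under every $\nu_l$. Moreover $\nu_l(\mathcal N_{nj})=o(1/n)$ for $l\ne j$, since $\ell_l(p^{(j)})>d\alpha$.

On $\mathcal N_{nj}$ the gradient of $\rho$ is bounded. Approximate $\mathcal N_{nj}\cap\{\rho>\rho_n+v\}$ from inside and outside by grid cubes of side $h$, with $1/h$ an integer. This changes $v$ by $O(h)$. Using (5.7) and (5.8), and then letting $h\to0$, we get

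$$n\mu(\mathcal N_{nj}\cap\{\rho>\rho_n+v\})\to c_je^{-d\alpha v}.$$

By Lemma 3.3(2), $\|R(s,\cdot)/I(\rho)-K_j\|_\infty\to0$ uniformly on $\mathcal N_{nj}$. On this set the $j$-th coordinate of $s$ is the largest. Let $\xi^j$ equal $\bar\xi$ if $j$ is the first index at which $X$ has its largest coordinate, and zero otherwise. Put $\tilde\xi=\xi-\sum_j\xi^jK_j/K_j(\mathbf 1)$. We have shown that, for all $z,\varepsilon>0$,

$$n\mathbb P(\xi^j>zb_n)\to c_jK_j(\mathbf 1)^\alpha z^{-\alpha},\qquad n\mathbb P(\bar\xi>zb_n,\ \|\tilde\xi\|_\infty>\varepsilon\bar\xi)\to0.\tag{5.9}$$

**4. Proof of (5.6).** The vector $(\xi^j)_j$ has at most one nonzero coordinate. By (5.9) it is regularly varying of index $\alpha$, with a limit measure carried by the axes. The multivariate stable limit theorem (Resnick (2007), section 7.2) gives

$$\Big(b_n^{-1}\sum_i(\xi_i^j-\mathbb E\xi^j)\Big)_j\rightsquigarrow\big(c_j^{1/\alpha}K_j(\mathbf 1)\zeta_j\big)_j.$$

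It remains to show that $b_n^{-1}\|\sum_i(\tilde\xi_i-\mathbb E\tilde\xi)\|_\infty\to0$ in probability. Split $\tilde\xi$ according to whether $\bar\xi>zb_n$.

We have $\|\tilde\xi\|_\infty\le\bar\xi$. By (5.9) and Karamata's theorem, $nb_n^{-1}\mathbb E[\|\tilde\xi\|_\infty\mathbb 1_{\bar\xi>zb_n}]\to0$. This handles the large values.

For the small values, consider the class of functions $\xi'(t)=\xi(t)\mathbb 1_{\bar\xi\le zb_n}$, with envelope $\bar\xi'=\xi'(\mathbf 1)$. The function $t\mapsto\mathbb E[\bar\xi'\xi'(t)]$ is the continuous distribution function of a measure of mass $\|\bar\xi'\|_2^2$. For $t\le t'$, its increment bounds $\|\xi'(t')-\xi'(t)\|_2^2$. A grid of its marginal quantiles therefore gives at most $(1+d/\varepsilon^2)^d$ brackets of size $\varepsilon\|\bar\xi'\|_2$.

The bracketing maximal inequality (VW, Theorem 2.14.2) yields $\mathbb E\sup_t|\mathbb G_n\xi'(t)|\lesssim\|\bar\xi'\|_2$. The same bound is immediate for the truncated $\xi^j$. By Karamata's theorem, the small values thus contribute, in expectation,

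$$\lesssim n^{1/2}b_n^{-1}\|\bar\xi'\|_2\lesssim z^{1-\alpha/2}$$

for large $n$. Letting $z\to0$ proves (5.6).

Finally, $K_j(y\mathbf 1)\sim y^{(d+\beta)/\alpha}=o(F(y\mathbf 1))$ as $y\to0$. So $\mathbb Z(y\mathbf 1)$ is nondegenerate for small $y$. ■

## 5.4 Proof of Lemma 3.5

Given $U\le t$, the variable $F(U_1,t_2,\dots,t_d)/F(t)$ is uniform and dominates $F(U)/F(t)$. Hence, for all $\varepsilon>0$,

$$\mathcal LF^{1+\varepsilon}\le F^{1+\varepsilon}/(1+\varepsilon).\tag{5.10}$$

**1. Bound on $\bar R$.** We first estimate $\mathcal L(m^\varepsilon M)$. On $B$ we have $m^\varepsilon M\lesssim F^{1+\varepsilon}$, so $B$ contributes $\lesssim F^{1+\varepsilon}$.

Outside $B$, $d\Lambda\lesssim(m/M)^\eta dz/\Pi$. Integrating out the $d-2$ middle coordinates gives a factor $\log^{d-2}(M/m)\lesssim(M/m)^{\eta/2}$. The contribution at $t$ is therefore

$$\lesssim\int_0^{m(t)}\!\!\int_0^{M(t)}u^{\varepsilon+\eta/2-1}v^{-\eta/2}\,dv\,du\lesssim (m^{\varepsilon+\eta/2}M^{1-\eta/2})(t).$$

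By Young's inequality, $\mathcal L(m^\varepsilon M)\le\frac12m^\varepsilon M+L_1F^{1+\varepsilon}$ for some $L_1$.

Let $W=L_2F^{1+\varepsilon}+m^\varepsilon M$ with $L_2$ large. By (5.10), $\mathcal LW\le\vartheta W$ for some $\vartheta<1$. Since $W$ is increasing, $\mathbb 1_{s\le\,\cdot}\le W/W(s)$. Hence $\bar R(s)\le W(\mathbf 1)/\{(1-\vartheta)W(s)\}$, which is the first claim.

**2. Bound on $\Psi$.** Let $m(t)>0$, since otherwise $\psi_t=0$. By (5.1),

$$\psi_t(s)=F(t)\,(\mathbb E_t-\mathbb E_{\mathbf 1})\sum_{k\ge0}\frac{\mathbb 1_{s\le Z_k}}{F(Z_k)}.\tag{5.11}$$

Build both chains from one i.i.d. sequence $U^1,U^2,\dots$ with law $F$. At time $i$, a chain jumps to $U^i$ if $U^i$ is below its current position. Put

$$m_i=\min\{m(t),m(U^1),\dots,m(U^i)\},\qquad\sigma=\min\{i\ge1:M(U^i)\le m_{i-1}\}.$$

At time $i$ both chains lie in $\{m\ge m_i\}$. So both jump to $U^\sigma$ at time $\sigma$, and the terms of (5.11) cancel from then on.

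Let $\Theta(y)=\mathbb P(m(U)\le y)$, which is continuous and lies in $[y,dy]$. Given the past and a decrease of $m_i$, the ratio $\Theta(m_i)/\Theta(m_{i-1})$ is uniform, and $M(U^i)\le m_{i-1}$ has probability at least $c/d$. Choose $\gamma\in(0,1)$ with $\int_0^{1-c/d}v^{-\gamma}dv\le1$. Then $\Theta(m_i)^{-\gamma}\mathbb 1_{i<\sigma}$ is a nonnegative supermartingale. By the maximal inequality, a chain enters $\{m\le y\}$ before time $\sigma$ with probability at most $\{dy/m(t)\}^\gamma$.

By (5.10) with $\varepsilon=1$, $\mathbb E[F(Z_{k+1})\mid Z_k]\le F(Z_k)/2$. After entering $\{m\le y\}$, a chain therefore visits on average at most $4/c$ points of $\{y/2<m\le y\}$. Summing over dyadic $y\ge m(s)$ gives

$$|\psi_t(s)|\lesssim m(t)\sum_yy^{-1}\{y/m(t)\}^\gamma\lesssim m(s)^{\gamma-1}.\qquad■$$

## 5.5 Proof of Theorem 3.6

For some $\varepsilon>0$,

$$\bar RF^{-1/2}\lesssim\omega^{2\varepsilon-1},\qquad\Psi^2\lesssim\omega^{2\varepsilon-1}.\tag{5.12}$$

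Under Assumption 3 we may take $\beta=1$, so that $\omega\asymp mM\ge m^2$. Then (5.12) follows from Lemma 3.5, where for $\Psi^2$ we multiply the two bounds. Under Assumption 2, it follows from (5.5) with $b=\alpha>2$.

**1. The class $\{(1-\delta)\psi_t(X)\}$ is Donsker.** Cut the cube into $N^d$ boxes $[t',t'']$ at the marginal quantiles of $F+Q$. For $t$ in such a box, bracket $\psi_t$ by $\pm\Psi$ on $\{\omega<N^{-1/2}\}$. Elsewhere use

$$R(\cdot,t')-F(t'')\bar R\le\psi_t\le R(\cdot,t'')-F(t')\bar R.$$

On this second set the width is $\lesssim N^{1/2}$ by (5.12), and its $H^c$-integral is at most $2d/N$ by Lemma 3.1(2). By (5.12) and Lemma 3.1(1), the squared $L^2$ size of the bracket is $\lesssim N^{-1/2}+N^{-\varepsilon/2}$. The bracketing numbers are polynomial, so the class is Donsker.

**2. Linearization on $\mathcal K=[r,1]^d$, $r>0$.** We use the following Helly–Bray argument twice. Consider random functions on $\mathcal K$ that are uniformly bounded in probability and asymptotically equicontinuous. Their integrals over boxes against $H_n^u-H^u$ or $Q_n-Q$ tend uniformly to zero in probability.

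To see this, approximate the functions by step functions. Both signed measures have bounded variation and tend to zero uniformly over boxes. For $Q_n-Q$ this holds because $Q$ is continuous and $\|\Delta_n\|_\infty=O_P(n^{-1/2})$, by (3.5), (5.12) and Lemma 3.1.

Expand $1/\tilde H_n$ and apply the argument to $n^{1/2}(\tilde H_n-H)/H^2$. Uniformly over boxes $J\subset\mathcal K$, we get

$$n^{1/2}(\Lambda_n-\Lambda)(J)=\mathbb G_n\chi_J+o_P(1),\qquad\chi_J=\frac{\delta\,\mathbb 1_{X\in J}}{H(X)}-\int_J\frac{\mathbb 1_{X<z}}{H(z)}\,d\Lambda(z).$$

The class $\{\chi_J\}$ is Donsker. Indeed, its first terms form a VC-subgraph class, and its second terms are bounded mixtures of orthant indicators. It is also $L^2$-continuous in the corners of $J$.

By (3.6), $s\mapsto n^{1/2}D_n(s,t)$ is therefore asymptotically equicontinuous on $\mathcal K$, uniformly in $t$. So $Q_n$ can be replaced by $Q$, and

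$$n^{1/2}\int_{\mathcal K}\{D_n(s,t)-F(t)D_n(s,\mathbf 1)\}\,dQ_n(s)=\mathbb G_ne_t^r+o_P(1)$$

uniformly in $t$. Here

$$e^r_t=\delta\,(q^r\psi_t)(X)-\int_{z>X}q^r\psi_t\,d\Lambda,\qquad q^r(z)=\frac{Q(\mathcal K\cap[0,z])}{H(z)}.$$

The process $\mathbb G_ne^r_t$ is a bounded linear image of $\mathbb G_n\chi_J$, so it is asymptotically tight.

**3. Letting $r\to0$.** By (3.5) and (5.12), the corresponding integral over the complement of $\mathcal K$ is at most $O_P(1)\int_{\mathcal K^c}\omega^{\varepsilon-1}dQ_n$, with an $O_P(1)$ that does not depend on $r$. By Lemma 3.1(1) and (3), the expectation of the last integral tends to zero with $r$, uniformly in $n$.

As $r\to0$, $q^r$ increases to $q=1-G_0/G$. Define $e_t$ like $e_t^r$, with $q$ in place of $q^r$. All these functions are dominated by

$$\delta(q\Psi)(X)+\int_{z>X}q\bar R\,d\Lambda.$$

Recall that $q\le1$ and $q\,dH^u=Q\,d\Lambda\le dQ$. By Minkowski's inequality, this envelope has $L^2$ norm at most

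$$\Big(\int\Psi^2dQ\Big)^{1/2}+\int\bar RH^{-1/2}dQ<\infty.$$

Hence $e_t^r\to e_t$ in $L^2$. It follows that $n^{1/2}\{\Delta_n-F\Delta_n(\mathbf 1)\}$ is asymptotically tight, and that it equals $\mathbb G_ne_t+o_P(1)$ at each $t$.

**4. Conclusion.** By (3.4), $n^{1/2}(\mathbb F_n-F)$ is asymptotically tight, with influence function

$$G_0^{-1}\{\mathbb 1_{X\le t}-F(t)-(1-\delta)\psi_t(X)-e_t\}.$$

By (3.1), $\mathbb 1_{X\le t}-F(t)=\psi_t(X)-\int_{z>X}\psi_t\,d\Lambda$. Since $1-q=G_0/G$, the influence function equals $\varphi_t$. It is centered by Lemma 3.1(2) and $\mathbb Ee_t=0$. It is $L^2$-continuous in $t$ by dominated convergence, so the tight Gaussian limit has continuous paths. ■
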